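# Learning Pattern Languages from Disjointness Queries: One Variable Is Easy, Two Need Exponentially Many or Doubly Exponentially Long Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A disjointness query asks whether a given language meets the target language and, if it does, returns a common string. Lange and Wiehagen showed that polynomially many such queries identify every pattern language, provided finite languages may be queried as well. Erlebach, Rossmanith, Stadtherr, Steger and Zeugmann asked whether patterns alone suffice as queries, both for all patterns and for one-variable patterns.

For one variable the answer is yes. A target of length $n$ is identified by $O(n\log n)$ one-variable disjointness queries of length at most $n+1$, and only two counterexamples are used. For general patterns the answer is no unless queries of doubly exponential length are admitted. Over any finite alphabet $\mathcal A$ with at least two letters, a learner identifying all two-variable patterns of length $n$ with $q$ queries of length at most $\ell\ge2$ satisfies $q\log\ell=\Omega(|\mathcal A|^{n-3}/n)$. This holds even if the learner is randomized and may also ask membership, equivalence and subset queries. For three-variable targets, and for disjointness, membership and equivalence queries, we prove a similar bound against oracles that return only polynomially long counterexamples. The number of queries needed when their length is entirely unrestricted remains open.

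## 1. Introduction

Suppose someone has chosen a pattern, and you may test whether its language meets the language of any pattern you like. Asking about $x$ gives you a string of the hidden language, say $100000$. Asking about $0x$ and then $11x$ tells you whether the first two letters of this string are forced. If the hidden pattern is $1x0x$, a few more questions identify it. Now suppose the hidden pattern is $xwxy$ for a long unknown string $w$. Every pattern that contains a variable meets its language. Moreover, the common string you are shown may fit all choices of $w$ at once. This paper determines how much harder the second situation is.

Pattern languages were introduced by Angluin [1], who later studied their learnability from queries [2]. She showed that superset queries identify every pattern in polynomial time. In contrast, membership, equivalence and subset queries together require exponentially many questions when the queries are patterns. Her lower bound does not extend to disjointness queries. Its hard targets are singleton languages, and the single disjointness query $x$ reveals such a target.

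Lange and Wiehagen [6] proved that polynomially many disjointness queries suffice if the learner may also ask about finite languages. Erlebach *et al.* [4] observed that the same holds for one-variable patterns. They left open whether the finite languages can be dispensed with, either for the class $PAT$ of all pattern languages or for the class $PAT_1$ of one-variable pattern languages [4, Section 5].

We obtain the following results, where $n$ is the length of the target.

First, the finite languages are not needed for $PAT_1$. We give an algorithm that asks $O(n\log n)$ one-variable disjointness queries of length at most $n+1$. The number of queries does not depend on the lengths of the counterexamples (Theorem 1).

Second, with two variables every learner needs exponentially many queries or queries of doubly exponential length (Theorem 2). The bound allows arbitrary patterns as queries, randomization, and membership, equivalence and subset queries in addition. Thus, among these five types of queries, a polynomial-time learner for $PAT$ that queries patterns cannot do without superset queries. Neither unions nor grammar compression of the queries changes this (Corollary 1). For our hard targets the doubly exponential length is of the right order, since linearly many queries of such length identify them (Theorem 3).

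Third, the lower bound is not merely an effect of long counterexamples. For three-variable targets, and for disjointness, membership and equivalence queries, a similar bound holds when each counterexample is polynomially long in the target and the query (Theorem 4).

Our answer for $PAT$ has one limitation. The measure of query complexity in [4] charges nothing for the length of a query. We do not decide whether polynomially many queries suffice for $PAT$ when doubly exponentially long queries are free.

Several ingredients come from earlier work. The reconstruction of a one-variable pattern from two strings is due to Erlebach *et al.* [4]. They also used the patterns $xwx$ in a lower bound for superset queries without counterexamples, and our first hard family appends a variable to these. The nested strings in Section 3 follow the construction familiar from unavoidable patterns (Bean *et al.* [3], Zimin [10]). The elimination argument is a randomized form of Angluin's [2]. Marron and Ko [9] studied which positive examples allow identification by membership queries. In Sections 3 and 4 the oracle supplies only examples that are useless for this purpose.

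The paper is organized as follows. Subsections 1.1 and 1.2 fix the notation and the model. Section 2 treats one variable. Section 3 proves the lower bound for two variables, and Section 4 deals with short counterexamples. Section 5 lists the remaining questions.

### 1.1. *Patterns and Strings*

Throughout, $\mathcal A$ is a finite alphabet containing the letters $0$ and $1$, and logarithms are to base 2. A *pattern* is a non-empty string of letters and variables. Its language $L(\pi)$ consists of the strings obtained by replacing each variable by a string from $\mathcal A^+$, the same one at all its occurrences. A *$k$-variable pattern* has at most $k$ different variables, and $PAT_k$ is the class of their languages. A pattern without variables is called *constant*.

For a letter $a$, we write $\pi[a]$ for the result of replacing every variable of $\pi$ by $a$. The shortest strings of $L(\pi)$ have length $|\pi|$. The $i$-th letter of a string $s$ is $s(i)$, and $s[i..j]$ stands for $s(i)\cdots s(j)$.

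The following observation goes back to Angluin [1].

**LEMMA 1.** *If two patterns of length $n$ generate the same strings of length $n$, then they are equal up to renaming of variables.*

*Proof.* A position holds the letter $a$ if and only if all these strings have $a$ there. Two other positions hold the same variable if and only if they agree in all these strings. ∎

A number $p\ge1$ is a *period* of $s$ if $s(i)=s(i+p)$ whenever both sides are defined. A non-empty string is *primitive* if it is not a power of a shorter string. Every non-empty string is a power of a unique primitive string, its *root*. We use three classical facts.

* **(A)** (Fine and Wilf [5].) A string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.
* **(B)** (See Lothaire [7, Chapter 1].) Let $a,b\in\mathcal A^+$. If $ab=ba$, then $a$ and $b$ are powers of the same string. Otherwise every string has at most one factorization into copies of $a$ and $b$.
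* **(C)** (Lyndon and Schützenberger [8].) If $a^ib^j=c^k$ with $a,b,c\in\mathcal A^+$ and $i,j,k\ge2$, then $ab=ba$.

### 1.2. *Learning via Queries*

We use Angluin's model [2]. Let $\pi$ be the target. A *membership query* presents a string $s$ and is told whether $s\in L(\pi)$. The other queries present a pattern $\tau$. Each is answered *yes* if the set in the table is empty. Otherwise the oracle returns an element of that set, called a *counterexample*.

| Query | Set of counterexamples |
|---|---|
| disjointness | $L(\tau)\cap L(\pi)$ |
| equivalence | $L(\tau)\,\triangle\,L(\pi)$ |
| subset | $L(\tau)\setminus L(\pi)$ |
| superset | $L(\pi)\setminus L(\tau)$ |

The *length* of a query is $|s|$ or $|\tau|$. A membership query amounts to a disjointness query with a constant pattern. Oracles are truthful, but they choose their counterexamples freely unless we say otherwise.

**DEFINITION 1.** *Let $F$ be a set of patterns. A possibly randomized algorithm identifies $F$ with $q$ queries of length at most $\ell$ if the following holds for every $\pi\in F$ and every oracle for $\pi$. With probability at least $1/2$, the algorithm asks at most $q$ queries, none longer than $\ell$, and then outputs a pattern generating $L(\pi)$.*

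Our lower bounds place no limit on the learner's computation, and the learner may know the length of the target. The algorithm of Section 2 is deterministic and does not know this length.

## 2. An Efficient Algorithm for One-Variable Patterns

Let $\pi$ be a one-variable pattern of length $n$. The algorithm first obtains two strings of $L(\pi)$ whose substitutions begin with different letters. It then tests the patterns compatible with both strings, shortest first.

Since $L(x)=\mathcal A^+$, the disjointness query $x$ returns some $s_0\in L(\pi)$. For $0\le i<|s_0|$, choose a letter $b_i\ne s_0(i+1)$ and put
$$\tau_i=s_0[1..i]\,b_i\,x .$$

**LEMMA 2.** *If $\pi$ is constant, no $L(\tau_i)$ meets $L(\pi)$. If $\pi$ begins with $ux$, where $u\in\mathcal A^*$, then $|u|$ is the least $i$ such that $L(\tau_i)$ meets $L(\pi)$.*

*Proof.* Suppose the first $i+1$ symbols of $\pi$ are letters. Then all strings of $L(\pi)$ have $s_0(i+1)$ in position $i+1$, so none belongs to $L(\tau_i)$. This covers constant $\pi$ and the case $i<|u|$. For $i=|u|$, substituting $b_i0$ for $x$ in $\pi$ gives a string of $L(\tau_i)$. ∎

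Now let $\pi$ begin with $ux$, and let $s_1$ be the counterexample to $\tau_{|u|}$. The strings $s_0$ and $s_1$ both begin with $u$ and differ in the next position. A *$(k,l)$-candidate* is a one-variable pattern that begins with $ux$, has $k$ occurrences of $x$ and $l$ occurrences of letters, and generates both $s_0$ and $s_1$. The next lemma is a special case of [4, Lemma 4].

**LEMMA 3.** *For every pair $(k,l)$ there is at most one $(k,l)$-candidate. It can be computed, or shown not to exist, in time $O(|s_0|+|s_1|)$.*

*Proof.* For $j=0,1$, the string $\alpha_j$ substituted for $x$ to obtain $s_j$ must have length $(|s_j|-l)/k$ and start at position $|u|+1$ of $s_j$. Hence $\alpha_0$ and $\alpha_1$ are determined, and they begin with different letters.

Read $s_0$ and $s_1$ from left to right. If their next unread letters agree, the next symbol of the candidate must be that letter. If they differ, it must be $x$, and we check and skip $\alpha_0$ in $s_0$ and $\alpha_1$ in $s_1$. A candidate exists exactly when this process exhausts both strings using $k$ variables and $l$ letters. ∎

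***Algorithm D***

1. Ask $x$, and let $s_0$ be the counterexample.
2. Ask $\tau_0,\tau_1,\dots,\tau_{|s_0|-1}$ in turn until a counterexample $s_1$ is returned. If none is returned, output $s_0$ and stop.
3. For $N=1,2,\dots$ and $k=1,\dots,N$, put $l=N-k$. If $k$ divides $|s_0|-l$ and the $(k,l)$-candidate $\tau$ exists, ask the constant patterns $\tau[0]$ and $\tau[1]$. If both strings belong to $L(\pi)$, output $\tau$ and stop.

**THEOREM 1.** *Algorithm D identifies every one-variable pattern of length $n$ with $O(n\log n)$ disjointness queries. Every query is a one-variable pattern of length at most $n+1$. At most two counterexamples are used, and the running time is polynomial in $n$ and their lengths.*

*Proof.* By Lemma 2, Step 2 asks at most $n$ queries of length at most $n+1$. It outputs $s_0$ exactly when $\pi$ is constant, and then $\pi=s_0$.

Otherwise $\pi$ is itself a candidate and passes the test in Step 3. So the algorithm stops with a candidate $\tau$ of length at most $n$. Since $\tau[0]\in L(\pi)$, we have $|\tau|=n$. Hence $\tau[0]=\pi[a]$ and $\tau[1]=\pi[b]$ for some letters $a$ and $b$, and $a\neq b$ because $\tau$ contains $x$. The positions where these two strings differ are therefore exactly the variable positions of $\tau$, and also exactly those of $\pi$. The remaining positions hold the same letters in both patterns. Thus $\tau=\pi$.

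For fixed $k$, at most $\lfloor n/k\rfloor$ values $l\in\{0,\dots,n-k\}$ satisfy $l\equiv|s_0|\pmod k$. The total number of queries is at most
$$1+n+2\sum_{k=1}^n\lfloor n/k\rfloor=O(n\log n).$$
The bound on the running time follows from Lemma 3. ∎

**Example 1.** Let $\mathcal A=\{0,1\}$ and $\pi=1x0x$, and suppose $s_0=100000$. The query $0x$ is answered *yes*. Suppose the query $11x$ returns $s_1=110010$. The first three candidates are $1x$, $1x0$ and $1x0x$. The first two fail because $10$ and $100$ are not in $L(\pi)$. The third passes and is output.

## 3. A Lower Bound for Two-Variable Patterns

Both lower bounds rest on the same principle. We assign to every query a *default answer* that does not depend on the target and is truthful for almost all targets.

**LEMMA 4.** *Let $F$ be a finite set of patterns with pairwise different languages, and let some set of queries be declared admissible. Suppose each admissible query has a default answer that is truthful for all but at most $d$ members of $F$. For each $\pi\in F$, let $O_\pi$ be an oracle for $\pi$ that gives the default answer whenever it is truthful.*

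*Suppose that a learner, run with any $O_\pi$, has probability at least $1/2$ of identifying $L(\pi)$ after at most $q$ queries, all admissible. Then $qd\ge|F|/2-1$.*

*Proof.* Fix the random choices of the learner and run it with the default answers. Abort the run if it asks an inadmissible query or more than $q$ queries. For all but at most $qd$ members $\pi$ of $F$, every answer given is truthful, so the run with $O_\pi$ is the same up to that point. The learner succeeds on at most one of these members. Hence it succeeds on at most $qd+1$ members of $F$. Averaging over the random choices gives $qd+1\ge|F|/2$. ∎

Call a pattern *open* if it has the form $\alpha y$, where $\alpha$ begins with a variable and $y$ is a variable not occurring in $\alpha$. For open targets, a disjointness query that contains a variable need not reveal anything.

**LEMMA 5.** *Let $\alpha_1y,\dots,\alpha_Ky$ be open patterns, and let $\tau$ be any pattern containing a variable. Then some string of $L(\tau)$ belongs to all the languages $L(\alpha_iy)$.*

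*Proof.* Let $\tau$ begin with $p\,\xi$, where $p\in\mathcal A^*$ and $\xi$ is a variable. Put $Z_0=p0$. For $i=1,\dots,K$, obtain $Z_i$ from $\alpha_i$ by substituting $Z_{i-1}$ for every variable. Since $\alpha_i$ begins with a variable, $Z_{i-1}$ is a prefix of $Z_i$. So every string with proper prefix $Z_K$ belongs to all $L(\alpha_iy)$.

Write $Z_K0=pv$. Substituting $v$ for $\xi$ and $0$ for the other variables of $\tau$ yields such a string. ∎

For $m\ge1$, our hard targets are the open patterns
$$F_m=\{\,xwxy\mid w\in\mathcal A^m\,\}.$$
They have length $m+3$, and their languages are pairwise different by Lemma 1. For a string $s$, let
$$W(s)=\{\,w\in\mathcal A^m\mid s\in L(xwxy)\,\}.$$
The construction in Lemma 5 doubles the length of a string in order to add one element to $W$. We show that no string is much more economical.

**LEMMA 6.** *Every $s\in\mathcal A^+$ satisfies $|W(s)|\le(m+1)(1+2\log|s|)$.*

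*Proof.* Let $J$ be the set of all $j\ge1$ such that $s$ has a prefix $uwu$ with $|u|=j$ and $|w|=m$. For $j\in J$, put $w_j=s[j+1..j+m]$. Then $W(s)\subseteq\{w_j\mid j\in J\}$.

*Claim. For each $j\in J$, the indices in $J\cap[j,3j/2]$ give at most $m+1$ different strings.*

Let $u=s[1..j]$, and let $p$ be the least period of $u$. Consider an index $j+d\in J$ with $m\le d\le j/2$.

Since $j\in J$, the string $u$ occurs in $s$ starting at position $j+m+1$. Since $j+d\in J$ and $u$ is a prefix of $s[1..j+d]$, it also occurs starting at position $j+d+m+1$. Hence $d$ is a period of $u$. As $p+d\le2d\le j$, Fact (A) and the minimality of $p$ show that $p$ divides $d$.

Because $d\ge m$, the string $w_{j+d}=s[j+d+1..j+d+m]$ lies inside the first of these two occurrences of $u$. Thus
$$w_{j+d}=u[d-m+1..d].$$
Since $u$ has period $p$ and $p$ divides $d$, the right-hand side is the same for all the values $d$ under consideration. The remaining values $d=0,\dots,m-1$ contribute at most $m$ further strings. This proves the claim.

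Now cover $J$ by intervals $[j,3j/2]$, each starting at the least element of $J$ not yet covered. At most $1+\log_{3/2}|s|\le1+2\log|s|$ intervals are needed. ∎

**THEOREM 2.** *Let $n\ge4$. Suppose a possibly randomized learner identifies all two-variable patterns of length $n$ with $q$ disjointness, membership, equivalence and subset queries of length at most $\ell$. The queries may contain any number of variables. Then*
$$q\,(n-2)\,(1+2\log\ell)\ \ge\ \tfrac12|\mathcal A|^{\,n-3}-1 .$$
*In particular, if $q$ is polynomial in $n$, then $\ell\ge2^{2^{\Omega(n)}}$.*

*Proof.* Let $m=n-3$. We define default answers for $F_m$.

* A disjointness query containing a variable receives the string of Lemma 5 as its counterexample. This is truthful for all of $F_m$.
* A membership query $s$, or a disjointness query with the constant pattern $s$, is told that $s$ is not in the target language. This is truthful unless $w\in W(s)$.
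* An equivalence or subset query $\tau$ receives the counterexample $\tau[0]\in L(\tau)$. This is truthful unless $w\in W(\tau[0])$.

The strings $s$ and $\tau[0]$ have length at most $\ell$. By Lemma 6, we may apply Lemma 4 with $d=(m+1)(1+2\log\ell)$. ∎

Since the bound depends only logarithmically on $\ell$, it survives succinct descriptions of the queries. A *straight-line program* is a sequence of rules, each defining a string either as a single symbol or as the concatenation of two strings defined earlier. It describes the last string defined. A *compressed union query* presents a non-empty list of patterns, each given by a straight-line program, and refers to the union of their languages. Its *size* is the total number of rules. Explicitly listed finite languages are a special case.

**COROLLARY 1.** *Let $n\ge4$. If a possibly randomized learner identifies all two-variable patterns of length $n$ with $q$ compressed union queries of size at most $g$, each of disjointness, equivalence or subset type, then*
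$$3(n-2)\,q\,g\ \ge\ \tfrac12|\mathcal A|^{\,n-3}-1 .$$

*Proof.* Again let $m=n-3$. A program with $r\ge1$ rules describes a pattern $\tau$ of length at most $2^r$. By Lemma 6, $|W(\tau[0])|\le3(m+1)r$.

If a disjointness query lists a pattern containing a variable, we answer with the string of Lemma 5 for that pattern. If it lists only constant patterns, we answer *yes*. An equivalence or subset query receives $\tau[0]$, where $\tau$ is the first pattern listed. Each answer is truthful for all but at most $3(m+1)g$ members of $F_m$, so Lemma 4 applies. ∎

Consequently, the result of Lange and Wiehagen [6] cannot be obtained with polynomially long patterns and finite languages of polynomial total length.

Next we show that the restriction on the query length cannot be removed for the family $F_m$.

**THEOREM 3.** *The family $F_m$ can be identified deterministically with $\lceil m\log|\mathcal A|\rceil$ membership queries of length at most $(m+1)\,2^{|\mathcal A|^m}$.*

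*Proof.* Let $v_1,\dots,v_K$ enumerate $\mathcal A^m$. Put $Z_0=0$, $Z_i=Z_{i-1}v_iZ_{i-1}$ and $t=Z_K0$. Then $|Z_K|+m=(m+1)2^K$, so $|t|\le(m+1)2^K$.

The sets $W_i=W(t[1..i])$ increase from $W_1=\emptyset$ to $W_{|t|}=\mathcal A^m$. If $w\in W_{i+1}\setminus W_i$, then $t[1..i]=uwu$ for some $u$, and this determines $w$. So the strings of $\mathcal A^m$ enter the chain one at a time. The membership query $t[1..i]$ tells whether the unknown $w$ lies in $W_i$. Binary search over the $K$ entry times finds $w$ with $\lceil\log K\rceil$ queries. ∎

Thus polynomially many queries identify $F_m$ only if $\log\ell\ge|\mathcal A|^m/m^{O(1)}$, while $\log\ell=|\mathcal A|^m+\log(m+1)$ is enough.

## 4. Learning with Short Counterexamples

The oracle in Theorem 2 answers even a short disjointness query with a doubly exponentially long string. In this section we avoid long counterexamples at the cost of a third variable. We also drop subset queries.

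Call an oracle for a target of length $n$ *concise* if every counterexample it returns for a query $\tau$ has length at most $n|\tau|^2$.

Fix $m\ge1$. Let $D$ be the set of strings over the variables $x$ and $y$ in which each of them occurs exactly $m$ times. For $\omega\in D$, put
$$\varrho_\omega=(x^3y^3)^3\,\omega\,0\,z .$$
Each of $x$ and $y$ occurs $M=m+9$ times in $\varrho_\omega$, and $\varrho_\omega$ has length $n=2M+2=2m+20$. By Lemma 1, these $\binom{2m}{m}$ patterns have pairwise different languages.

If commuting strings are substituted for $x$ and $y$, the order of the variables in $\omega$ leaves no trace. The resulting strings form the language
$$T=\{\,u^{cM}0v\mid u,v\in\mathcal A^+,\ c\ge2\,\}.$$

**LEMMA 7.** *We have $T\subseteq L(\varrho_\omega)$ for every $\omega\in D$. Every pattern $\tau$ containing a variable generates a string of $T$ of length at most $n|\tau|^2$.*

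*Proof.* Substituting $u$, $u^{c-1}$ and $v$ for $x$, $y$ and $z$ in $\varrho_\omega$ gives $u^{cM}0v$.

Let $\tau$ begin with $p\,\xi$, where $p\in\mathcal A^*$ and $\xi$ is a variable. The string $t=(p0)^{2M}00$ lies in $T$, and so does every string with prefix $t$. Moreover, $|t|\le2M|\tau|+2\le n|\tau|$. Write $t=pt'$, and substitute $t'$ for $\xi$ and $0$ for the other variables of $\tau$. The result has prefix $t$ and length at most $n|\tau|^2$. ∎

It remains to show that a string outside $T$ belongs to few of the target languages. We need a well-known consequence of Fact (A).

**LEMMA 8.** *For $s\in\mathcal A^+$, at most $1+\log|s|$ primitive strings $r$ have the property that $r^3$ is a prefix of $s$. The same holds for suffixes.*

*Proof.* Suppose $r$ and $r'$ are two such strings with $|r|<|r'|\le2|r|$. Then $r^3$ has the periods $|r|$ and $|r'|$, and its length is at least their sum. By Fact (A), it has period $\gcd(|r|,|r'|)$, which is a proper divisor of $|r'|$. Since $r'$ is a prefix of $r^3$, it is not primitive, a contradiction. So the lengths of successive such strings more than double. The argument for suffixes is symmetric. ∎

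**LEMMA 9.** *A string $s\in\mathcal A^+\setminus T$ belongs to $L(\varrho_\omega)$ for at most $(1+\log|s|)^3$ members $\omega$ of $D$.*

*Proof.* Put $\lambda=1+\log|s|$. Suppose $s$ is obtained from some $\varrho_\omega$ by a substitution with $x\mapsto a$ and $y\mapsto b$.

If $ab=ba$, Fact (B) gives $a=u^i$ and $b=u^j$ with $i,j\ge1$. Then $s=u^{(i+j)M}0v$ for some $v\in\mathcal A^+$, so $s\in T$. Hence $ab\ne ba$.

We count the possible pairs $(a,b)$. Let $r$ be the root of $a$ and $r'$ the root of $b$. Lemma 8 applies three times.

* By Fact (C), the string $e=a^3b^3$ is primitive. Its cube is a prefix of $s$, so there are at most $\lambda$ possibilities for $e$.
* The string $r^3$ is a prefix of $s$, so there are at most $\lambda$ possibilities for $r$.
* The string $(r')^3$ is a suffix of $e$, so for each $e$ there are at most $\lambda$ possibilities for $r'$.

The roots $r$ and $r'$ do not commute, since $a$ and $b$ do not. Write $a=r^i$ and $b=(r')^j$. By Fact (B), the equation $e=r^{3i}(r')^{3j}$ determines $i$ and $j$. Thus at most $\lambda^3$ pairs $(a,b)$ occur.

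Finally, fix $(a,b)$. The image of $\omega$ is the factor of $s$ of length $m|ab|$ that follows the prefix $e^3$. By Fact (B), this factor determines $\omega$. ∎

**THEOREM 4.** *Let $n=2m+20$ with $m\ge1$. Suppose a possibly randomized learner identifies all three-variable patterns of length $n$ with $q$ disjointness, membership and equivalence queries of length at most $\ell$. The queries may contain any number of variables, and the learner need only succeed with concise oracles. Then*
$$q\,(1+\log\ell)^3\ \ge\ \frac12\binom{2m}{m}-1 .$$
*In particular, if $q$ is polynomial in $n$, then $\ell\ge2^{2^{\Omega(n)}}$.*

*Proof.* We apply Lemma 4 to the patterns $\varrho_\omega$ with $d=(1+\log\ell)^3$. The default answers pretend that the target language is $T$.

A disjointness query containing a variable receives the string of Lemma 7. This is truthful for every $\varrho_\omega$. A membership query $s$, or a disjointness query with the constant pattern $s$, is answered according to whether $s\in T$. By Lemmas 7 and 9, this is truthful for all but at most $d$ targets.

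For an equivalence query $\tau$ we distinguish four cases.

*Case 1.* $|\tau|<n$. We return $\tau[0]$, which is too short to belong to any target language.

*Case 2.* $|\tau|>n$. We return $0^n$, which lies in $T\setminus L(\tau)$.

*Case 3.* $|\tau|=n$, and some string $s$ of length $n$ lies in $L(\tau)\,\triangle\,T$. We return such an $s$. If $s\in T$, the answer is truthful for every target. Otherwise $s\in L(\tau)\setminus T$, and by Lemma 9 the answer is truthful for all but at most $d$ targets.

*Case 4.* $|\tau|=n$, and $L(\tau)$ and $T$ contain the same strings of length $n$. These are the strings $a^{2M}0b$ with $a,b\in\mathcal A$. By Lemma 1, we may assume that $\tau=x^{2M}0z$. We return $s=1^{3M}00\in T$. If $\tau$ generated $s$, the string substituted for $x$ would have length one, because $|s|<4M+2$. Then $s(2M+1)$ would be $0$, whereas it is $1$. So $s\in T\setminus L(\tau)$, and the answer is truthful for every target.

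All default counterexamples have length at most $n|\tau|^2$. We must also check that $O_{\varrho_\omega}$ can stay concise when the default answer is not truthful. A membership query needs no counterexample, and a constant disjointness query is its own counterexample. The only other possibility is Case 3, where $|\tau|=|\varrho_\omega|$. By Lemma 1, the truthful answer there is either *yes* or can be given by a counterexample of length $n$.

Hence all the oracles in Lemma 4 can be chosen concise, and the bound follows. ∎

## 5. Conclusions and Open Problems

When queries must be patterns, the cost of learning from disjointness queries changes abruptly between one and two variables. One-variable targets need only $O(n\log n)$ short queries and two counterexamples. This settles the question of [4] for $PAT_1$. For every class containing $PAT_2$, and in particular for $PAT$, polynomially many queries can succeed only if some of them are doubly exponentially long.

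The main remaining question is whether polynomially many disjointness queries of unrestricted length identify $PAT$. Theorem 3 shows that the family $F_m$ cannot give a negative answer. By Lemma 5, a positive answer would imply that the open patterns of each given length can be identified by polynomially many membership queries alone.

We also do not know whether Theorem 4 holds with two variables, or whether concise oracles make $PAT_2$ efficiently learnable. Finally, Erlebach *et al.* [4] proved that one counterexample is not enough for learning $PAT_1$ with polynomially many one-variable superset queries. It would be interesting to know whether both counterexamples used by Algorithm D are necessary as well.
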